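\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}

\begin{document}
\title[Block Kaczmarz with row exchange]{Block Kaczmarz with volume sampling by row exchange: Condition-free convergence and nearly linear implementation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
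Volume sampling is an effective block selection rule for the Kaczmarz method, but a new sample is needed at every iteration and large samples are expensive. We study a block Kaczmarz method that exchanges only one row of its block per iteration, following the basis-exchange walk, and never waits for the walk to mix. For every matrix with $m$ rows and rank $r$, and every right-hand side, it converges in mean square to the exact least-squares solution with convergence factor $1-1/(2d(1+\ln d))$, where $d=m-r$. No other property of the matrix enters. Independent volume samples would give $1-1/d$, and we show that the logarithmic loss is necessary. For matrices with at most two nonzero entries per row, an iteration takes logarithmic time. This gives a least-squares solver that uses $O(m\log^2m\log(m/\varepsilon))$ arithmetic operations whatever the entries are. In particular, it gives a nearly linear time Laplacian solver with no low-stretch tree, sparsifier or preconditioner.
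\end{abstract}

\maketitle

\section{Introduction}

The randomized Kaczmarz method \cite{SV} solves a linear system
\begin{equation}\label{eq:sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
by projecting onto one random equation at a time. Its block version \cite{NT} uses a set $S_k$ of equations:
\begin{equation}\label{eq:rbk}
x^{k+1}=x^k-A_{S_k}^\dagger(A_{S_k}x^k-b_{S_k}).
\end{equation}
Xiang, Xie and Zhang \cite{XXZ} draw the blocks independently by volume sampling, that is, among the sets of $s$ rows with probability proportional to $\det(A_SA_S^\top)$. They call the method RBKVS. For consistent systems they prove that it has mean square convergence factor at most $1-\rho_{A,s}$, where
\[
\rho_{A,s}=\frac{\sigma_{\min}^2(A)}{\sigma_s^2(A)+\cdots+\sigma_{\min}^2(A)}.
\]

This bound favors large blocks, but two obstacles remain. First, every iteration needs a new sample. The fast sampler of \cite{XXZ} is worked out for $s=2$, and the authors note that its cost may be high for large $s$. Second, for an inconsistent system the iterates reach only a neighborhood of the least-squares solution.

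\emph{Dependent} volume samples are much cheaper than independent ones. The basis-exchange walk replaces one row at a time and has volume sampling as its stationary law \cite{AOR,ALOV}. However, it needs many steps to forget its state, and waiting for this between iterations gives up the saving. We ask what happens if one does not wait.

Let $r=\operatorname{rank}(A)$ and $d=m-r$. Our main method uses blocks $T_k$ of $r+1$ rows. It takes a block Kaczmarz step and then overwrites the right-hand side on the block by the fitted values. Starting from $y^0=b$,
\begin{equation}\label{eq:main}
x^{k+1}=x^k-A_{T_k}^\dagger(A_{T_k}x^k-y^k_{T_k}),\qquad y^{k+1}_{T_k}=A_{T_k}x^{k+1},
\end{equation}
and the other entries of $y^k$ are kept. One row then leaves the block, chosen by volume, and a uniformly random row enters.

With independent volume-sampled blocks, the mean square error of $y^k$ would contract by exactly $1-1/d$ per iteration. The walk may need $d$ steps to decorrelate, so the direct estimate for dependent blocks is of order $d^2$ iterations. We prove that the worst case is of order $d\ln d$.

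\subsection{Our contributions}
\begin{itemize}
\item[1.] For every $A$ and $b$, iteration \eqref{eq:main} converges to the exact least-squares solution with mean square convergence factor at most $1-1/(2d(1+\ln d))$ (Theorem \ref{thm:main}). It can start from any basis of rows and has no parameters. The proof rests on a covariance inequality for the walk (Lemma \ref{lem:cov}).
\item[2.] For every $d\ge2$ there is a system on which the factor is at least $1-C/(d\ln d)$ (Theorem \ref{thm:lower}). So the worst-case price of dependent blocks is exactly a logarithm.
\item[3.] If each row of $A$ has at most two nonzero entries, an iteration costs $O(\log m)$ operations. The least-squares problem is then solved in $O(m\log^2m\log(m/\varepsilon))$ arithmetic operations, independently of the condition number (Theorem \ref{thm:sparse}). This class contains the incidence matrices used in \cite{XXZ}.
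\item[4.] For RBKVS itself, with any block size $s$, a simpler argument shows that $s$ single exchanges do the work of one independent sample (Theorem \ref{thm:small}).
\end{itemize}

\subsection{Related work}

Volume sampling has been used in coordinate descent \cite{RK} and in block Kaczmarz methods \cite{DY,XXZ}. These analyses assume independent blocks. Fast samplers are given in \cite{ALV} and surveyed in \cite{EKN}. Volume sampling of more than $r$ rows is studied in \cite{AB,DW}. Extended and variance-reduced Kaczmarz methods \cite{ZF,XQH} reach the least-squares solution, at rates that depend on the singular values. The idea of keeping $r+1$ rows and exchanging one goes back to Stiefel's algorithm for Chebyshev approximation \cite{Stiefel}. Exchanges are also used for subset selection \cite{OK}.

The closest algorithm is the Laplacian solver of Kelner, Orecchia, Sidford and Zhu \cite{KOSZ}. It fixes a spanning tree and applies Kaczmarz projections to its fundamental cycles. For a general matrix and a fixed basis $S$ of rows, this scheme has the guaranteed factor $1-1/\tau$, where $\tau=d+\|A_{[m]\setminus S}A_S^\dagger\|_F^2$. For graphs, a low-stretch tree gives $\tau=O(m\log n\log\log n)$ \cite{AN}. For general matrices, the available bound for the best basis is $\tau\le d(r+1)$ \cite{AB}, and acceleration \cite{LS} improves the iteration count to order $d\sqrt r$. We use the same projections but let the basis move. This gives order $d\ln d$ for every matrix, with no need to find a good basis.

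Faster solvers are known for Laplacians \cite{LS,JS}, and \cite{KS} gives another simple one. For matrices with two nonzero entries of different magnitudes per row, the nearly linear time solver of Daitch and Spielman \cite{DS} has a factor logarithmic in the condition number. We know of no earlier nearly linear bound for this class that is independent of the entries.

Finally, the walk itself is well understood \cite{AOR,ALOV,CGM}. Together with dynamic trees, it samples spanning trees in nearly linear time \cite{RTF,ALOVV}. Our result says that the cycles met along the way also solve the associated linear system.

\subsection{Organization}
Section 2 contains the notation and the lemmas on volume sampling. Section 3 presents the method and proves its convergence. Section 4 shows that the rate is sharp. Section 5 gives the sparse implementation, and Section 6 concludes. The key lemmas are proved in the appendix.

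\section{Basic definitions and preliminaries}

\subsection{Basic definitions}

We write $[m]=\{1,\dots,m\}$, $A_S$ for the rows of $A$ indexed by $S$, and $A^\dagger$ for the pseudoinverse. Matrices carry the Frobenius inner product. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $1\le r<m$ and $d=m-r$.

\begin{definition}[Volume sampling]
For $1\le s\le r$, the distribution $\Vol_s(AA^\top)$ gives each $s$-element set $S\subseteq[m]$ a probability proportional to $\det(A_SA_S^\top)$.
\end{definition}

A \emph{basis} is a set of $r$ linearly independent rows, and $\mu=\Vol_r(AA^\top)$ is a distribution on bases. Let $S$ be a basis, $i\notin S$ and $T=S\cup\{i\}$. Up to sign, there is exactly one unit vector in $\Null(A^\top)$ supported on $T$. We call it the \emph{circuit vector} $c_T$.

It is convenient to pass to complements. Let the columns of $U\in\R^{m\times r}$ and $V\in\R^{m\times d}$ be orthonormal bases of $\Range(A)$ and $\Null(A^\top)$. The rows $v_1,\dots,v_m\in\R^d$ of $V$ satisfy $\sum_jv_jv_j^\top=I$. By the Cauchy--Binet formula and Jacobi's identity for complementary minors of the orthogonal matrix $[U\ V]$,
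\[
\mu(S)=\det(U_S)^2=\det(V_B)^2=:\nu(B),\qquad B=[m]\setminus S.
\]
Thus $\nu=\Vol_d(VV^\top)$.

Let $(j_1,\dots,j_d)$ be a uniformly random ordering of $B\sim\nu$, and let $I_k=\{j_1,\dots,j_k\}$. Let $\Pi_k$ be the orthogonal projector onto the orthogonal complement of $\operatorname{span}\{v_j:j\in I_k\}$. The set $H=I_{d-1}$ spans a hyperplane. We denote its unit normal by $u_H$ and put $P_H=I-u_Hu_H^\top$.

Let $1\le t\le d$, and let $f,g$ be functions of the set $I_t$ with values in a Euclidean space. Define $f_k=\E[f\mid j_1,\dots,j_k]$ and
\[
a_k(f,g)=\E\langle f_k-f_{k-1},\,g_k-g_{k-1}\rangle,\qquad a_k(f)=a_k(f,f).
\]
Martingale increments are orthogonal, so
\begin{equation}\label{eq:cov}
\Cov(f,g):=\E\langle f,g\rangle-\langle\E f,\E g\rangle=\sum_{k=1}^ta_k(f,g).
\end{equation}

\subsection{Some useful lemmas}

The first lemma is the chain rule for projection determinantal processes \cite{HKPV}. The second is a form of the local-to-global principle for down-up walks \cite{KO,CGM}. Both are known, and we include their short proofs.

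\begin{lemma}\label{lem:chain}
Let $0\le k\le d-1$. Given $j_1,\dots,j_k$, the index $j_{k+1}$ equals $j$ with probability $\|\Pi_kv_j\|_2^2/(d-k)$. Moreover,
\[
\E[\Pi_k]=\frac{d-k}{d}\,I,\qquad \E[u_Hu_H^\top\mid j_1,\dots,j_k]=\frac{\Pi_k}{d-k}.
\]
\end{lemma}

\begin{lemma}\label{lem:mono}
For every function $f$ of $I_t$, we have $a_1(f)\le a_2(f)\le\cdots\le a_t(f)$.
\end{lemma}

Lemma \ref{lem:mono} and \eqref{eq:cov} give the Poincar\'e inequality $\Cov(f,f)\le t\,a_t(f)$. Our main tool is the following refinement. It is much stronger when $g$ is mostly determined by the last few indices to be revealed.

\begin{lemma}\label{lem:cov}
For all functions $f,g$ of $I_t$,
\[
\Cov(f,g)^2\le a_t(f)\sum_{k=1}^t\bigl(2(t-k)+1\bigr)a_k(g).
\]
\end{lemma}

The \emph{down-up walk} of a distribution on $s$-element sets deletes a uniformly random element. It then adds an element with probability proportional to the weight of the resulting set. We use the following results, which hold for strongly log-concave distributions and hence for volume sampling.

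\begin{lemma}[\cite{ALOV,ALOVV}]\label{lem:mix}
The down-up walk of an $s$-element volume sampling distribution is reversible and has spectral gap at least $1/s$. Let $0<\varepsilon\le1/2$. From any set in the support, its law is within total variation distance $\varepsilon$ of stationarity after $Cs\ln(s/\varepsilon)$ steps.
\end{lemma}

\section{Block Kaczmarz with row exchange}

The method is stated in Algorithm \ref{alg}. Its Step 2 replaces $y^k_{T_k}$ by the orthogonal projection onto $\Range(A_{T_k})$. So it is iteration \eqref{eq:main}, with $x^k=A_{S_k}^\dagger y^k_{S_k}$. The vector $x^k$ needs to be formed only at the end.

\begin{algorithm}
\caption{Block Kaczmarz with row exchange (BKRE)}\label{alg}
\begin{algorithmic}
\Require $A\in\R^{m\times n}$, $b\in\R^m$, any basis $S_0$, $y^0=b$, and $k=0$.
\begin{enumerate}
\item[1:] Choose $i\notin S_k$ uniformly at random. Set $T_k=S_k\cup\{i\}$ and $z=c_{T_k}$.
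\item[2:] Set $y^{k+1}=y^k-(z^\top y^k)\,z$.
\item[3:] Choose $j\in T_k$ with probability $z_j^2$, and set $S_{k+1}=T_k\setminus\{j\}$.
\item[4:] Increase $k$ by one. Unless the iteration limit is reached, go to Step 1.
\end{enumerate}
\Ensure $y^k$ and $x^k=A_{S_k}^\dagger y^k_{S_k}$.
\end{algorithmic}
\end{algorithm}

\subsection{Linear convergence at a condition-free rate}

Let $y^*=AA^\dagger b$ and
\[
\gamma_d=\frac{1}{2d(1+\ln d)}.
\]

\begin{theorem}\label{thm:main}
For every $A$ and $b$, the iterates of Algorithm \ref{alg} satisfy the following.
\begin{itemize}
\item[(a)] If $S_0\sim\mu$, then for all $k\ge0$,
\[
\E\|y^k-y^*\|_2^2\le\sqrt d\,(1-\gamma_d)^k\,\|b-y^*\|_2^2.
\]
\item[(b)] For any basis $S_0$, any $0<\varepsilon\le1/2$ and all $k\ge Cd(1+\ln d)\ln(d/\varepsilon)$,
\[
\E\|y^k-y^*\|_2^2\le\varepsilon\,\|b-y^*\|_2^2.
\]
\end{itemize}
\end{theorem}

We first rewrite the algorithm in terms of $B_k=[m]\setminus S_k$ and $H_k=[m]\setminus T_k$. The vector $Vu_{H_k}$ is a unit vector in $\Null(A^\top)$ that vanishes on $H_k$, so $c_{T_k}=\pm Vu_{H_k}$. Step 1 deletes a uniformly random element of $B_k$. Step 3 adds $j$ with probability $(v_j^\top u_{H_k})^2$, which is proportional to $\nu(H_k\cup\{j\})$. Hence $B_k$ follows the down-up walk of $\nu$.

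Both $b-y^*$ and all circuit vectors lie in $\Null(A^\top)$, and the circuit vectors are orthogonal to $y^*$. Therefore $y^k-y^*=V\xi^k$, where
\begin{equation}\label{eq:xi}
\xi^{k+1}=P_{H_k}\xi^k.
\end{equation}
By Lemma \ref{lem:chain}, $\E[P_H]=(1-1/d)I$. So independent blocks with the stationary law would give exactly the factor $1-1/d$.

To handle the dependence, we track the second moment of the error as a function of the current basis. Consider the functions $X$ from the support of $\nu$ to the symmetric $d\times d$ matrices, with inner product $\langle X,X'\rangle_\nu=\E\langle X(B),X'(B)\rangle$. Define
\[
(\cD X)(H)=P_H\,\E[X(B)\mid H]\,P_H,\qquad (\cT X)(B)=\E[(\cD X)(H)\mid B].
\]
Then $\langle X,\cT X'\rangle_\nu=\E\langle\cD X,\cD X'\rangle$. Thus $\cT$ is self-adjoint and positive semidefinite. The following bound on its largest eigenvalue is the main step.

\begin{lemma}\label{lem:gap}
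For every $X$, we have $\langle X,\cT X\rangle_\nu\le(1-\gamma_d)\|X\|_\nu^2$.
\end{lemma}

\begin{proof}
Put $\bar X=\E[X(B)]$, $Y=\E[X(B)\mid H]$ and
\[
\alpha=a_d(X)=\|X\|_\nu^2-\E\|Y\|_F^2,\qquad \beta=\E\|u_Hu_H^\top Y\|_F^2.
\]
Since $\|Y\|_F^2=\|u_Hu_H^\top Y\|_F^2+\|P_HY\|_F^2$ and $\|P_HY\|_F\ge\|P_HYP_H\|_F$,
\begin{equation}\label{eq:dir}
\|X\|_\nu^2-\langle X,\cT X\rangle_\nu\ge\alpha+\beta.
\end{equation}
By \eqref{eq:cov} and Lemma \ref{lem:mono},
\begin{equation}\label{eq:var}
\|X\|_\nu^2-\|\bar X\|_F^2\le d\alpha.
\end{equation}

It remains to bound $M:=\|\bar X\|_F^2/d$. We test $Y$ against the function $F(H)=u_Hu_H^\top\bar X$. By Lemma \ref{lem:chain}, for $0\le k\le d-1$,
\[
F_k=\frac{\Pi_k\bar X}{d-k},\qquad
\E\|F_k\|_F^2=\frac{\tr(\bar X\,\E[\Pi_k]\,\bar X)}{(d-k)^2}=\frac{M}{d-k}.
\]
In particular $\E F=\bar X/d$ and $\E\|F\|_F^2=M$. Writing $\ell=d-k$, we also get $a_k(F)=M/(\ell(\ell+1))$ for $1\le k\le d-1$.

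Apply Lemma \ref{lem:cov} with $t=d-1$. Lemma \ref{lem:mono} gives $a_{d-1}(Y)=a_{d-1}(X)\le\alpha$, so
\[
\Cov(Y,F)^2\le\alpha M\sum_{\ell=1}^{d-1}\frac{2\ell-1}{\ell(\ell+1)}\le2\alpha M\ln d.
\]
(For $d=1$ the covariance is zero.) Also, by the Cauchy--Schwarz inequality,
\[
\E\langle Y,F\rangle=\E\langle u_Hu_H^\top Y,F\rangle\le\sqrt{\beta M}.
\]
Therefore
\[
M=\langle\E Y,\E F\rangle=\E\langle Y,F\rangle-\Cov(Y,F)\le\sqrt M\bigl(\sqrt\beta+\sqrt{2\alpha\ln d}\bigr).
\]
It follows that $M\le(1+2\ln d)(\alpha+\beta)$. Together with \eqref{eq:var}, this gives
\[
\|X\|_\nu^2\le dM+d\alpha\le2d(1+\ln d)(\alpha+\beta).
\]
The lemma now follows from \eqref{eq:dir}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a time $k_0$ and an event $G$ that depends only on the history up to $k_0$ and on independent randomness. For $k\ge k_0$ define
\[
X_k(B)=\frac{1}{\nu(B)}\,\E\bigl[\xi^k(\xi^k)^\top\,\mathbf 1_G\,\mathbf 1_{\{B_k=B\}}\bigr].
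\]
The choice of $H_k$ depends on the past only through $B_k$, and the choice of $B_{k+1}$ only through $H_k$. Hence \eqref{eq:xi} gives $X_{k+1}=\cT X_k$.

Suppose that $\mathbb P(G\cap\{B_{k_0}=B\})\le\nu(B)$ for all $B$. Since $\|\xi^k\|_2$ is nonincreasing, $X_{k_0}(B)$ is positive semidefinite with trace at most $\|\xi^0\|_2^2$. So $\|X_{k_0}\|_\nu\le\|\xi^0\|_2^2$. By Lemma \ref{lem:gap},
\begin{equation}\label{eq:G}
\E\bigl[\|\xi^k\|_2^2\mathbf 1_G\bigr]=\langle I,\cT^{k-k_0}X_{k_0}\rangle_\nu\le\sqrt d\,(1-\gamma_d)^{k-k_0}\|\xi^0\|_2^2.
\end{equation}
Part (a) is the case where $k_0=0$ and $G$ is the sure event.

For (b), Lemma \ref{lem:mix} gives $k_0\le Cd\ln(d/\varepsilon)$ such that the law $\nu'$ of $B_{k_0}$ is within distance $\varepsilon/2$ of $\nu$. Given the history, let $G$ occur with probability $\min\{1,\nu(B_{k_0})/\nu'(B_{k_0})\}$. Then \eqref{eq:G} applies, and $G$ fails with probability at most $\varepsilon/2$. Hence
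\[
\E\|\xi^k\|_2^2\le\Bigl(\frac\varepsilon2+\sqrt d\,(1-\gamma_d)^{k-k_0}\Bigr)\|\xi^0\|_2^2,
\]
which proves (b).
\end{proof}

The same number of iterations, up to the logarithm of $m$, gives an accurate $x^k$.

\begin{corollary}\label{cor:x}
Let $S_0$ be any basis, $0<\varepsilon\le1/2$ and $k\ge Cd(1+\ln d)\ln(m/\varepsilon)$. With probability at least $1-\varepsilon$,
\[
\|A(x^k-A^\dagger b)\|_2\le\varepsilon\,\|b-AA^\dagger b\|_2.
\]
\end{corollary}

\begin{proof}
The rows in a basis $S$ span the row space, so $A=AA_S^\dagger A_S$. Hence
\[
A(x^k-A^\dagger b)=AA_{S_k}^\dagger(y^k-y^*)_{S_k}.
\]
The rows of $AA_S^\dagger$ indexed by $S$ form an identity matrix. By Cramer's rule, the squared entry in row $i\notin S$ and column $j\in S$ equals $\mu(S\cup\{i\}\setminus\{j\})/\mu(S)$. Each basis arises from at most $rd$ such exchanges, so
\begin{equation}\label{eq:stretch}
\E_{S\sim\mu}\|AA_S^\dagger\|_F^2\le r+rd\le m^2.
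\end{equation}
By Lemma \ref{lem:mix} and Markov's inequality, $\|AA_{S_k}^\dagger\|_F^2\le3m^2/\varepsilon$ with probability at least $1-2\varepsilon/3$. Now apply Theorem \ref{thm:main}(b) with accuracy $\varepsilon^4/(9m^2)$. By Markov's inequality, $\|y^k-y^*\|_2^2\le\varepsilon^3\|b-y^*\|_2^2/(3m^2)$ with probability at least $1-\varepsilon/3$. Multiplying the two bounds completes the proof.
\end{proof}

\begin{remark}
The proof of Theorem \ref{thm:main} uses only that $V$ has orthonormal columns. Applied to $U$, it covers a second method. Delete a uniformly random row $j$ from the basis $S$, and take a nonzero $p\in\Range(A^\top)$ with $A_{S\setminus\{j\}}p=0$. Minimize $\|Ax-b\|_2$ along $p$, and insert row $i$ with probability proportional to $(Ap)_i^2$. Then $\|A(x^k-A^\dagger b)\|_2^2$ obeys the bounds of the theorem, relative to its initial value, with $r$ in place of $d$.
\end{remark}

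\subsection{Smaller blocks}

Exchanges can also replace independent samples in RBKVS itself. Let $\vartheta_s$ be the smallest eigenvalue of $\E[A_S^\dagger A_S]$ on $\Range(A^\top)$, where $S\sim\Vol_s(AA^\top)$. Then $1-\vartheta_s$ is the best one-step convergence factor of RBKVS, and $\vartheta_s\ge\rho_{A,s}$ by \cite[Section 2.2]{XXZ}.

\begin{theorem}\label{thm:small}
Let \eqref{eq:sys} be consistent, and let $x^0_*$ be the solution nearest to $x^0$. Let $S_0\sim\Vol_s(AA^\top)$, and let $S_0,S_1,\dots$ follow the down-up walk. Then the iterates \eqref{eq:rbk} satisfy
\[
\E\|x^{k+1}-x^0_*\|_2^2\le\sqrt r\,(1-\vartheta_s/s)^k\,\|x^0-x^0_*\|_2^2.
\]
\end{theorem}

\begin{proof}
All errors lie in $\Range(A^\top)$, and we work in this space. Let $Q_S=I-A_S^\dagger A_S$ and let $X_k(S)$ be the second moment of $x^{k+1}-x^0_*$ given $S_k=S$. It satisfies $X_k(S)=Q_SX_k(S)Q_S$. On functions with this property, the recursion $X_k\mapsto X_{k+1}$ is the compression of the transition operator of the walk. It is therefore self-adjoint and positive semidefinite.

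Write $\|X\|^2=\E\|X(S)\|_F^2$ and $\bar X=\E[X(S)]$. By Lemma \ref{lem:mix}, the quadratic form of the recursion is at most $(1-1/s)\|X\|^2+\|\bar X\|_F^2/s$. Moreover,
\[
\|\bar X\|_F^2=\E\langle Q_S\bar X,X(S)\rangle\le\sqrt{1-\vartheta_s}\,\|\bar X\|_F\|X\|.
\]
So the form is at most $(1-\vartheta_s/s)\|X\|^2$. We conclude as in \eqref{eq:G}.
\end{proof}

This argument multiplies the gap of the walk by the rate for independent blocks. For Algorithm \ref{alg} both numbers are $1/d$, which is why Lemma \ref{lem:cov} is needed there. For small blocks, a guarantee of the same kind as Theorem \ref{thm:small} is available by keeping a well-chosen set of rows fixed \cite{LR}.

\section{Sharpness of the convergence factor}

We now show that the logarithm in $\gamma_d$ cannot be removed.

\begin{theorem}\label{thm:lower}
For every $d\ge2$ there are $A$ and $b$ with $m-\operatorname{rank}(A)=d$ such that Algorithm \ref{alg}, started from $S_0\sim\mu$, satisfies
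\[
\limsup_{k\to\infty}\bigl(\E\|y^k-y^*\|_2^2\bigr)^{1/k}\ge1-\frac{C}{d\ln d}.
\]
\end{theorem}

The proof uses the following estimate of Szarek.

\begin{lemma}[\cite{Szarek}]\label{lem:sz}
Let $1\le j\le N/2$. With probability at least $1-Ce^{-cj^2}$, the $j$-th smallest singular value of an $N\times N$ standard Gaussian matrix lies between $cj/\sqrt N$ and $Cj/\sqrt N$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By enlarging $C$, we may assume that $d$ is large.

\emph{Step 1: reduction to a Rayleigh quotient.}
Let $1-\gamma$ be the largest eigenvalue of $\cT$. Scale a corresponding eigenfunction $X$ so that $-I\preceq X(B)\preceq I$ for all $B$. Since $\cT$ preserves the order $\preceq$,
\[
(1-\gamma)^k\,\E\|X(B)\|_2\le\E\tr(\cT^kI)(B).
\]
The right side is the sum of $\E\|y^k-y^*\|_2^2$ over the $d$ choices of $b$ as a column of $V$. It therefore suffices to find $A$ with $\gamma\le C/(d\ln d)$.

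For any $X$, the function $\cD X$ is the orthogonal projection of $X(B)$ onto the functions $Z(H)$ with $Z(H)=P_HZ(H)P_H$. Hence, for every $X\ne0$ and every such $Z$,
\begin{equation}\label{eq:ray}
\gamma\le\frac{\E\|X(B)-Z(H)\|_F^2}{\E\|X(B)\|_F^2}.
\end{equation}

\emph{Step 2: the matrix and the test functions.}
Let $G\in\R^{m\times d}$ be standard Gaussian and $V=G(G^\top G)^{-1/2}$. Take any $A$ with $\Null(A^\top)=\Range(V)$. Put $\eta_0=d^{-1/2}$, $L=\ln(1/\eta_0)$ and
\[
\varphi(x)=\int_{\eta_0}^1\Bigl(\frac1\eta-\frac1{x+\eta}\Bigr)d\eta,\qquad x\ge0.
\]
This function is continuous and bounded, $\varphi(0)=0$, and $\varphi(x)\ge L/2$ for $x\ge1$. Set
\[
X(B)=\varphi\Bigl(m\sum_{j\in B}v_jv_j^\top\Bigr),\qquad Z(H)=\varphi\Bigl(m\sum_{j\in H}v_jv_j^\top\Bigr).
\]
Because $\varphi(0)=0$, we have $Z(H)=P_HZ(H)P_H$. For the same reason, both norms in \eqref{eq:ray} depend only on the Gram matrix of $\sqrt m\,v_{j_1},\dots,\sqrt m\,v_{j_d}$.

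Let $m\to\infty$ with $d$ fixed. We have $G^\top G/m\to I$ and $\nu(B)=\det(G_B)^2/\det(G^\top G)$. By the strong law for $U$-statistics, for almost every sequence of rows of $G$, these $d$ vectors converge in law to $d$ standard Gaussian vectors reweighted by their squared determinant. The reweighting turns the Wishart law of the Gram matrix with $d$ degrees of freedom into the one with $d+2$. So the limiting Gram matrix is that of the columns of a standard Gaussian matrix $[\Gamma\ g]\in\R^{(d+2)\times d}$, where $g$ is the last column.

Put $\Sigma=\Gamma\Gamma^\top$. It now suffices to prove
\begin{equation}\label{eq:two}
\E\|\varphi(\Sigma+gg^\top)-\varphi(\Sigma)\|_F^2\le CL,\qquad \E\|\varphi(\Sigma+gg^\top)\|_F^2\ge cdL^2.
\end{equation}
Indeed, \eqref{eq:ray} then gives $\gamma\le C/(dL)$ for some finite $m$ and some $G$.

\emph{Step 3: proof of \eqref{eq:two}.}
Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\Sigma$. Adding three Gaussian columns makes $\Gamma$ square. By Lemma \ref{lem:sz} and interlacing, with probability at least $1-1/d$,
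\begin{equation}\label{eq:good}
cj^2/d\le\lambda_j\le Cj^2/d\qquad\text{for all } d^{1/5}\le j\le d/3.
\end{equation}
On this event at least $d/2$ eigenvalues exceed $1$. This gives the second bound in \eqref{eq:two}.

Let $R_\eta=(\Sigma+\eta I)^{-1}$ and $q(\eta)=g^\top R_\eta g$. By the Sherman--Morrison formula,
\[
\varphi(\Sigma+gg^\top)-\varphi(\Sigma)=\int_{\eta_0}^1\frac{R_\eta gg^\top R_\eta}{1+q(\eta)}\,d\eta.
\]
Since $0\le g^\top R_\eta R_\theta g\le q(\eta)/\theta$, the squared Frobenius norm of this matrix is
\begin{equation}\label{eq:double}
2\iint_{\eta_0\le\eta\le\theta\le1}\frac{(g^\top R_\eta R_\theta g)^2}{(1+q(\eta))(1+q(\theta))}\,d\eta\,d\theta
\le2\iint_{\eta_0\le\eta\le\theta\le1}\frac{q(\eta)}{\theta^2q(\theta)}\,d\eta\,d\theta.
\end{equation}
Fix $\Sigma$ satisfying \eqref{eq:good}. For $\eta_0\le\eta\le1$,
\[
\tr R_\eta\le\frac{d^{1/5}}\eta+\sum_{j\ge1}\frac1{cj^2/d+\eta}+C\le C\sqrt{d/\eta}.
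\]
Hence $\E_g[q(\eta)^2]\le3(\tr R_\eta)^2\le Cd/\eta$.

Next let $J=\lceil\sqrt{d\theta}\,\rceil$, so that $J\ge d^{1/4}$ and $\lambda_J\le C\theta$. Then $q(\theta)$ is at least $c/\theta$ times a chi-squared variable with $J$ degrees of freedom. Therefore
\[
\E_g[q(\theta)^{-2}]\le\frac{C\theta^2}{(J-2)(J-4)}\le\frac{C\theta}{d}.
\]
The Cauchy--Schwarz inequality gives $\E_g[q(\eta)/q(\theta)]\le C\sqrt{\theta/\eta}$. When \eqref{eq:good} fails, we use $q(\eta)/q(\theta)\le\theta/\eta\le\sqrt d$ instead. Altogether, $\E[q(\eta)/q(\theta)]\le C\sqrt{\theta/\eta}$. So the expectation of \eqref{eq:double} is at most
\[
C\int_{\eta_0}^1\theta^{-3/2}\int_0^\theta\eta^{-1/2}\,d\eta\,d\theta=2CL.
\]
This proves the first bound in \eqref{eq:two}.
\end{proof}

\section{Implementation of the row exchange}

An iteration of Algorithm \ref{alg} is one pivot of the revised simplex method. It solves one system with the current basis and then updates the basis. For a dense matrix this costs $O(n^2)$ operations, and the method is no faster than a QR factorization. Its advantage appears when pivots are cheap. We count exact arithmetic operations, comparisons and draws of uniform random numbers.

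\begin{theorem}\label{thm:sparse}
Suppose that every row of $A$ has at most two nonzero entries, and that $A$ has no zero row or column. Let $0<\varepsilon\le1/2$. In
\[
O\bigl(m\log^2m\,\log(m/\varepsilon)\bigr)
\]
operations one can compute $x$ such that, with probability at least $1-\varepsilon$,
\[
\|A(x-A^\dagger b)\|_2\le\varepsilon\|b-AA^\dagger b\|_2.
\]
Within the same bound, given $h=A^\top Ax^*$, one can compute $x$ such that $\|A(x-x^*)\|_2\le\varepsilon\|Ax^*\|_2$ with probability at least $1-\varepsilon$.
\end{theorem}

We use top trees \cite{AHLT}. They maintain a forest under insertion and deletion of edges. They can also expose any path, and find the vertex where the paths between three given vertices meet. Each operation takes $O(\log m)$ time and $O(\log m)$ joins and splits of clusters. An exposed path is represented by a hierarchy of subpaths of depth $O(\log m)$.

\begin{proof}
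By Corollary \ref{cor:x}, the main task is to perform an iteration in $O(\log m)$ operations.

\emph{The basis.}
Regard the columns as vertices, the rows with two nonzero entries as edges, and the other rows as loops. In a linearly independent set of rows, a connected component with $p$ vertices has at most $p$ rows. It is therefore a tree together with at most one \emph{extra} row. We store the trees as top trees and record the extra row with its tree.

\emph{Paths.}
Let $P$ be an oriented path. There is a unique vector $z_P\in\R^m$ supported on $P$, with first entry $1$, such that $A^\top z_P$ vanishes at the interior vertices of $P$. With $P$ we store
\begin{itemize}
\item the last entry of $z_P$,
\item the entries of $A^\top z_P$ at the two endpoints,
\item the numbers $\|z_P\|_2^2$ and $z_P^\top y$.
\end{itemize}
If $P$ is the concatenation of $P'$ and $P''$ at a vertex $w$, then
\[
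z_P=z_{P'}+\omega z_{P''},\qquad \omega=-(A^\top z_{P'})_w/(A^\top z_{P''})_w.
\]
Reversing $P$ divides $z_P$ by its last entry. So the stored data can be joined and reversed in constant time.

An update $y\leftarrow y+\theta z_P$ adds $\theta\|z_P\|_2^2$ to $z_P^\top y$. It is kept pending, and is passed to $P'$ and $P''$ with coefficients $\theta$ and $\theta\omega$ when the cluster is split. An edge $j$ of $P$ is drawn with probability proportional to $(z_P)_j^2$ by descending the hierarchy, with weights $\|z_{P'}\|_2^2$ and $\omega^2\|z_{P''}\|_2^2$.

\emph{The circuit.}
Given $i\notin S$, let $E$ consist of $i$ and the extra rows of the at most two trees that $i$ touches. These rows touch at most six vertices, which we mark. Let $z\in\Null(A^\top)$ be supported on $S\cup\{i\}$. It vanishes on all other components, since their rows are independent. The equation $A^\top z=0$ at an unmarked leaf forces $z$ to vanish on the edge at that leaf. By repeated pruning, $z$ is supported on $E$ and on the tree paths between marked vertices.

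These paths split, at marked vertices and branch points, into $O(1)$ edge-disjoint paths $P$. On each of them, $z$ is a multiple of $z_P$. The multiples, and the entries of $z$ on $E$, are found from a homogeneous linear system of size $O(1)$.

\emph{The iteration.}
Computing $z^\top y/\|z\|_2^2$, updating $y$ and drawing the leaving row $j$ now take $O(1)$ path operations. If $j$ is a tree edge, we delete it. Each row of $E\setminus\{j\}$ in turn is inserted if it joins two different trees, and is recorded as an extra row otherwise. The total cost is $O(\log m)$.

\emph{Input and output.}
To find $S_0$, insert the rows one at a time, and keep a row exactly when the small homogeneous system has only the zero solution. If all rows are kept, then $d=0$ and no iteration is needed. At the end, apply all pending updates and solve $A_Sx=y_S$. In each tree, all unknowns are affine functions of one of them, which is determined by the extra row or else set to zero. Every solution has the same image $Ax$. This proves the first claim.

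For the second claim, first run $O(m\log(m/\varepsilon))$ exchanges to reach a basis $S$. Let $b$ be supported on $S$ with $A^\top b=h$; it is found in $O(m)$ operations by eliminating leaves. Then $b_S=(AA_S^\dagger)^\top Ax^*$ and $AA^\dagger b=Ax^*$. By \eqref{eq:stretch} and Lemma \ref{lem:mix}, $\|b\|_2\le Cm\varepsilon^{-1/2}\|Ax^*\|_2$ with probability at least $1-\varepsilon/2$. Now apply the first claim with accuracy $c\varepsilon^{3/2}/m$.
\end{proof}

\begin{remark}
Let $A$ be the weighted incidence matrix of a connected graph, so that $A^\top A$ is its Laplacian. In terms of flows, the method reads as follows. Keep any spanning tree and a flow that meets the demands. Add a uniformly random non-tree edge, and send the amount of flow around the resulting cycle that minimizes the energy. Then delete an edge of that cycle with probability proportional to its resistance. The flow converges to the electrical flow, while the tree converges in law to the weighted uniform spanning tree.
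\end{remark}

\section{Concluding remarks}

We showed that a block Kaczmarz method with volume sampling does not need independent samples. With one exchange per iteration, Algorithm \ref{alg} solves every least-squares problem at a rate that is within a logarithm of the rate for independent blocks, and this logarithm is necessary in the worst case. With two nonzero entries per row, the total cost is nearly linear and independent of the entries.

Our results assume exact arithmetic, and we have not tested the method numerically. Its stability in floating point remains to be studied. The examples in Theorem \ref{thm:lower} are dense, so we do not know whether the logarithm is needed on graphs. It would also be interesting to know whether momentum can remove it, and which other sparse matrices admit fast pivots.

\section{Appendix. Proof of the key lemmas}

\subsection{Proof of Lemmas \ref{lem:chain} and \ref{lem:mono}}

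\begin{proof}[Proof of Lemma \ref{lem:chain}]
The numbers $\|\Pi_kv_j\|_2^2/(d-k)$ sum to $\tr(\Pi_k)/(d-k)=1$. By Gram--Schmidt orthogonalization, their product along an ordered tuple is $\det(V_B)^2/d!$. This is the probability of that tuple, which proves the first claim.

If $j_{k+1}=j$ and $w=\Pi_kv_j$, then $\Pi_{k+1}=\Pi_k-ww^\top/\|w\|_2^2$. Hence
\[
\E[\Pi_{k+1}\mid j_1,\dots,j_k]=\Pi_k-\frac1{d-k}\sum_j\Pi_kv_jv_j^\top\Pi_k=\frac{d-k-1}{d-k}\,\Pi_k.
\]
So $\Pi_k/(d-k)$, $0\le k\le d-1$, is a martingale that starts at $I/d$ and ends at $u_Hu_H^\top$. Both identities follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mono}]
Fix $1\le k<t$ and condition on $j_1,\dots,j_{k-1}$. Write $p=j_k$, $q=j_{k+1}$ and $w_j=\Pi_{k-1}v_j$. By Lemma \ref{lem:chain}, the law of $p$ is proportional to $\|w_p\|_2^2$. The joint law of $(p,q)$ is symmetric and proportional to
\[
\|w_p\|_2^2\|w_q\|_2^2-(w_p^\top w_q)^2.
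\]
Let $g(p)=f_k-f_{k-1}$, extended by zero to the indices of probability zero, and let $h(p,q)=f_{k+1}-f_{k-1}$. Since $f$ is a function of a set, $h$ is symmetric. Thus $\E[h\mid p]=g(p)$ and $\E[h\mid q]=g(q)$.

We have $\sum_p\|w_p\|_2^2\,g(p)=0$. Therefore $\E\langle g(p),g(q)\rangle$ is a positive multiple of
\[
-\sum_{p,q}(w_p^\top w_q)^2\langle g(p),g(q)\rangle=-\Bigl\|\sum_pw_p\otimes w_p\otimes g(p)\Bigr\|^2\le0.
\]
So $\E\|g(p)+g(q)\|^2\le2\E\|g(p)\|^2$. It follows that
\[
0\le\E\|h-g(p)-g(q)\|^2\le\E\|h\|^2-4\E\|g(p)\|^2+2\E\|g(p)\|^2.
\]
Averaging over the conditioning gives $a_k(f)+a_{k+1}(f)\ge2a_k(f)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cov}}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
Put $a_0=0$ and $\Delta_k=a_k-a_{k-1}$. By Lemma \ref{lem:mono}, each $\Delta_k$ is a positive semidefinite symmetric bilinear form on the functions of $I_t$. By \eqref{eq:cov},
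\[
\Cov(f,g)=\sum_{k=1}^t(t-k+1)\,\Delta_k(f,g).
\]
Apply the Cauchy--Schwarz inequality, first to each form and then to the sum:
\[
\Cov(f,g)^2\le\Bigl(\sum_{k=1}^t\Delta_k(f,f)\Bigr)\Bigl(\sum_{k=1}^t(t-k+1)^2\Delta_k(g,g)\Bigr).
\]
The first factor equals $a_t(f)$. Summation by parts turns the second into
\[
\sum_{k=1}^t\bigl((t-k+1)^2-(t-k)^2\bigr)a_k(g)=\sum_{k=1}^t\bigl(2(t-k)+1\bigr)a_k(g).\qedhere
\]
\end{proof}

\end{document}
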